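# Nonsmooth Deep Learning Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Schuurmans and Zinkevich showed that the KKT points of a neural network with differentiable convex gates are the Nash equilibria of a game in which every player has an affine utility. We remove the differentiability assumption. For arbitrary convex gates, including ReLU, we give a game of polynomial size whose equilibrium parameters are exactly the KKT points in the sense of Michel and Penot. There is no condition on the depth or the data. For ReLU networks with one hidden layer, we obtain exactly the Clarke KKT points with compact action sets. For deeper networks, we prove that continuous games with compact action sets cannot give our characterization. Under standard complexity assumptions, no game with efficiently verifiable equilibria can capture the Clarke KKT points or the local minimizers instead.

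## 1 Introduction

This paper concerns the reduction of supervised learning to game playing due to Schuurmans and Zinkevich [17]. Their main result, Theorem 4 of [17], identifies the KKT points of a deep learning problem with the Nash equilibria of a simultaneous move game. It requires differentiable gates, so it excludes ReLU networks. They point to the lack of a standard nonsmooth, nonconvex notion of KKT point as an obstacle. The game itself also fails at kinks: it has equilibria where the loss has a nonzero gradient, and it misses some stationary points.

Our main contribution is an exact correspondence for all convex gates (Theorem 3). The appropriate KKT condition uses the Michel–Penot subdifferential [12]. This condition depends only on the loss function and the constraints, holds at every local minimizer, and is the classical condition wherever the loss is differentiable. Each player still maximizes an affine function over a convex set, and for ReLU networks with differentiable losses all utilities are polynomials. For differentiable gates the theorem specializes to that of [17].

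Two further results complete the picture. With one hidden layer, a game with compact action sets suffices (Theorem 1). In general, the features that distinguish our theorem from the smooth one are forced (Theorem 5). In particular, the auxiliary players' actions need not be unique at a kink, and no verifiable reduction restores uniqueness unless NP = UP. The proof also shows that testing Clarke stationarity of a deep ReLU network is hard for the existential theory of the reals, whereas testing Michel–Penot stationarity is NP-complete.

## 2 Shallow Learning Games

Networks with one hidden layer already show the main difficulty, so we treat them first. Write $z_+=\max(z,0)$. All Nash equilibria in this paper are pure.

For locally Lipschitz $L$, the **Clarke subdifferential** $\partial^C L(\theta)$ is the convex hull of the limits of $\nabla L(\theta_k)$ as $\theta_k\to\theta$. The $\theta_k$ may be required to avoid any given null set [5, Theorem 2.5.1]. A point $\theta$ of a closed convex set $\Theta$ is a **Clarke KKT point** if some $g\in\partial^C L(\theta)$ satisfies

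$$g^\top(\theta'-\theta)\ge0\quad\text{for all }\theta'\in\Theta. \tag{1}$$

Under the constraint qualifications of [17], (1) is equivalent to the usual condition with multipliers.

**SLP (Shallow Learning Problem)** The inputs $x_1,\dots,x_T\in\mathbb R^m$ have first coordinate $1$ and are otherwise arbitrary. They form the rows of a matrix $X$. Given differentiable convex losses $\ell_t$, minimize

$$L(\theta)=\frac1T\sum_t\ell_t\Big(o_0+\sum_v o_v\,(x_t^\top w_v)_+\Big).$$

Here $\theta\in\mathbb R^n$ collects the vectors $w_v$, $o_v$ and $o_0$. The constraint set $\Theta$ is a product of nonempty compact convex sets, one for the incoming weights of each hidden or output vertex.

In [17], a player called a *zanni* chooses the slope of each gate on each example. A ReLU zanni is indifferent on every example with $x_t^\top w_v=0$. It can therefore combine slopes in ways that no perturbation of $w_v$ produces. We add three players who correct its choice.

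Let $B$ bound the $\ell_\infty$ operator norm of $Y^{-1}$ for all nonsingular square submatrices $Y$ of $X$. For rational data, Cramer's rule gives such a $B$ of polynomial bit length.

**SLG (Shallow Learning Game)** Each factor of $\Theta$ is controlled by a *protagonist*. There are $n+1$ *troupes*. Each troupe has the following four players for every hidden vertex $v$.

| Player | Action | Utility |
|---|---|---|
| zanni | $\bar q_v\in[0,1]^T$ | $\bar q_v^\top Xw_v$ |
| scout | $u_v\in[-B,B]^m$ | $(\bar q_v-q_v)^\top Xu_v$ |
| critic | $\lambda_v\in[-1,1]^T$ | $\lambda_v^\top(\tfrac12\mathbf 1+Xu_v-q_v)$ |
| understudy | $q_v\in[0,1]^T$ | $\lambda_v^\top q_v$ |

Troupe $j$ also has an *antagonist*, who picks an affine minorant $c\mapsto a_t^\top c+b_t$ of each $\ell_t$ and receives

$$U_j^a=\frac1T\sum_t\Big[a_t^\top\Big(o_0+\sum_vo_v\,q_{vt}\,x_t^\top w_v\Big)+b_t\Big].$$

We confine $(a_t,b_t)$ to a box that contains the tangents of $\ell_t$ at all outputs that can occur in this expression. Finally, a *director* picks a probability vector $p$ on the troupes and receives $\sum_jp_jU^a_j$. Each protagonist receives $U^p=-\sum_jp_jU^a_j$.

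All action sets are compact and convex. Every utility is a polynomial that is affine in its owner's action.

**Theorem 1 (SLG Nash Equilibrium)** *A point $\theta$ is the protagonists' action in a Nash equilibrium of the SLG if and only if it is a Clarke KKT point of the SLP.*

The proofs of this and all later results are in the appendices. The idea is that the understudy is driven to the vector nearest $\frac12\mathbf 1$ with the same moments $X^\top q$ as the zanni's choice. That vector is always a mixture of true activation patterns.

## 3 Nonsmooth Deep Learning Games

We now allow any depth and any convex gates.

**Feedforward Neural Network** Let $(V,E)$ be a directed acyclic graph with input vertices $I$, output vertices $O$, and a convex gate $f_v:\mathbb R\to\mathbb R$ at each vertex. Each edge weight $\theta(u,v)$ is either a fixed constant or a coordinate of the parameter vector $\theta\in\mathbb R^n$. The coordinates are partitioned into blocks, and no directed path has two edges with weights from the same block. The constraint set $\Theta$ is a product of nonempty closed convex sets, one per block. On example $t$, the vertex values are

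$$c_t(i,\theta)=f_i(x_{ti})\ \ (i\in I),\qquad c_t(v,\theta)=f_v\Big(\sum_{u:(u,v)\in E}\theta(u,v)\,c_t(u,\theta)\Big)\ \ (v\notin I).$$

This includes the tied weights of convolutional layers. Fixed weights express max-pooling, through $\max(a,b)=a+(b-a)_+$. They also express differences of convex gates, as in [17, Appendix I]. Neither construction changes the loss as a function of $\theta$.

**NDLP (Nonsmooth Deep Learning Problem)** Minimize $L(\theta)=T^{-1}\sum_t\ell_t\big((c_t(o,\theta))_{o\in O}\big)$ over $\Theta$. Each $\ell_t$ is a differentiable convex function plus a maximum of finitely many affine functions. Either term may be zero.

The function $L$ is locally Lipschitz and has one-sided directional derivatives $L'(\theta;h)$. For such a function, the **Michel–Penot subdifferential** [12] is

$$\partial^\diamond L(\theta)=\Big\{g:\ g^\top h\le\sup_k\,[L'(\theta;k+h)-L'(\theta;k)]\ \text{ for all }h\Big\}. \tag{2}$$

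It is contained in $\partial^CL(\theta)$. It equals $\{\nabla L(\theta)\}$ wherever $L$ is differentiable, which $\partial^CL(\theta)$ need not do. We call $\theta\in\Theta$ a **KKT point** if some $g\in\partial^\diamond L(\theta)$ satisfies (1).

**DLG (Deep Learning Game of [17])** A *cell* $\alpha$ is a pair $(v,t)$, with function $F_\alpha=f_v$, or a pair $(*,t)$, with $F_\alpha=\ell_t$. The zanni at $v$ owns the cells $(v,t)$, and the antagonist owns the cells $(*,t)$. For each cell, its owner picks an affine minorant $z\mapsto q_\alpha^\top z+d_\alpha$ of $F_\alpha$. We call their combined choice $r$ a *response*. One protagonist picks each block of $\theta$.

These actions determine an input $z_\alpha$ and an output $y_\alpha$ for each cell:

$$z_{it}=x_{ti},\qquad z_{vt}=\sum_{u:(u,v)\in E}\theta(u,v)y_{ut},\qquad z_{*t}=(y_{ot})_{o\in O},\qquad y_\alpha=q_\alpha^\top z_\alpha+d_\alpha, \tag{3}$$

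where $i\in I$ and $v\notin I$. The zanni at $v$ receives $\sum_ty_{vt}$. The antagonist receives $U^a(\theta,r)=T^{-1}\sum_ty_{*t}$, and each protagonist receives $-U^a$.

An **expansion** of $\theta$ is a response in which all zannis and the antagonist play best responses. Holding $r$ fixed, let $W_\alpha$ be the Jacobian of $z_\alpha$ with respect to $\theta$, and let $g(\theta,r)=\nabla_\theta U^a(\theta,r)$.

With ReLU gates, the DLG fails in both directions. Take one training example, a scalar output $c$, the loss $(1+c)^2/2$, and no constraints.

- *A spurious equilibrium.* Let $c=s+s_+-s_+$, using two ReLU vertices. At $s=0$, the slopes $0$ and $1$ give $g=0$, hence an equilibrium. Yet $L(s)=(1+s)^2/2$ has derivative $1$ there. This is the familiar failure of backpropagation at kinks [3, 9].
- *A missing equilibrium.* Let $c=(a_++b)_+-a_+/2-b/2-a/8$, using one vertex for $a_+$. At the origin, inner slope $q$ and outer slope $q'$ give $g=((q'-\frac12)q-\frac18,\ q'-\frac12)$, which never vanishes. Yet the origin is a KKT point. Indeed, $L'(0;\cdot)$ has linear pieces with slopes $(\frac38,\frac12)$, $(-\frac18,-\frac12)$ and $(-\frac18,\frac12)$, whose average with weights $\frac14,\frac12,\frac14$ is zero.

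Correlation among the zannis will repair the second failure. For the first we need a refinement in the spirit of trembling-hand perfection [18]. Given an expansion $r$, define

$$C(r)=\{h\in\mathbb R^n:\ (q-q_\alpha)^\top W_\alpha h\le0\ \text{ for all cells }\alpha\text{ and all }q\in\partial F_\alpha(z_\alpha)\}. \tag{4}$$

When $\theta$ trembles in a direction in $C(r)$, no owner prefers another of its best responses to first order. Call $r$ **stable** if $C(r)$ has nonempty interior.

To enforce stability through utilities, we list the deviations that matter. A **menu** for a convex function $F$ is a finite list of affine minorants, which may depend on the point $z$. Wherever $F$ is not differentiable, $\partial F(z)$ must be the convex hull of the slopes of the entries that touch $F$ at $z$. We use these menus:

- For a differentiable function, the empty menu.
- For a maximum of affine functions, its pieces. ReLU has the menu $\{0,\ z\mapsto z\}$.
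- For a sum of these two types, the tangent of the first term added to each piece.
- For any other convex gate, its left and right tangents at $z$.

**NDLG (Nonsmooth Deep Learning Game)** Fix a number $R$ of troupes. All players move simultaneously.

*Players:* There is one protagonist per block, and one director. Each troupe has its own copies of the zannis and the antagonist, together with one scout and one critic.

*Actions:* The protagonists pick $\theta\in\Theta$, and the director picks a probability vector $p\in\mathbb R^R$. In troupe $j$, the zannis and antagonist pick a response $r_j$, and the scout picks $(\mu_j,h_j)\in[0,\infty)\times\mathbb R^n$. The critic picks a number $\lambda^j_{\alpha ke}\ge0$ for each cell $\alpha$, each entry $k$ of its menu, and each signed coordinate vector $e\in\{\pm e_1,\dots,\pm e_n\}$.

*Utilities:* The zannis and antagonist of troupe $j$ receive their DLG utilities at $(\theta,r_j)$. Let $(q_{\alpha k},d_{\alpha k})$ be menu entry $k$ at $z_\alpha$. With all quantities computed from $(\theta,r_j)$, set

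$$\Delta^j_{\alpha ke}=\mu_j\big(q_{\alpha k}^\top z_\alpha+d_{\alpha k}-y_\alpha\big)+(q_{\alpha k}-q_\alpha)^\top W_\alpha(h_j+e). \tag{5}$$

The critic receives $\sum_{\alpha,k,e}\lambda^j_{\alpha ke}\Delta^j_{\alpha ke}$, and the scout receives its negative. The director receives $\sum_jp_jU^a(\theta,r_j)$, and each protagonist receives its negative, $U^p$.

Every action set is closed and convex, and every utility is affine in its owner's action. For $R=n+1$, the number of players and the dimensions of their actions are polynomial in the size of the problem. The utilities are computed from (3) and its derivative. They are polynomials when all menus are empty or constant, as for ReLU networks with a differentiable or hinge loss. For a gate with infinitely many kinks, (5) may be discontinuous in the other players' actions.

Call a joint action $\sigma$ a **checked expansion** of $\theta$ if the protagonists play $\theta$ and every other player plays a best response.

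**Lemma 2** *Every $\theta\in\Theta$ has a checked expansion. In every checked expansion $\sigma$, each $r_j$ is stable, $U^p(\sigma)=-L(\theta)$, and $-\nabla_\theta U^p(\sigma)\in\partial^\diamond L(\theta)$. If $R>\dim\partial^\diamond L(\theta)$, every element of $\partial^\diamond L(\theta)$ arises in this way.*

This leads to our main result.

**Theorem 3 (NDLG Nash Equilibrium)** *Let $R\ge n+1$. For every NDLP and every $\theta\in\Theta$, the following are equivalent.*

1. *$\theta$ is a KKT point.*
2. *$\theta$ is the protagonists' action in a Nash equilibrium of the NDLG.*
3. *The DLG has a correlated equilibrium supported on finitely many joint actions $(\theta,r)$, each with $r$ a stable expansion of $\theta$.*

*Moreover, 2 implies 1 for every $R\ge1$, and 1 implies 2 whenever $R>\dim\partial^\diamond L(\theta)$.*

**Corollary 4** *Let $R\ge n+1$. Every local minimizer occurs in a Nash equilibrium, so an equilibrium exists if $\Theta$ is compact. If $L$ is differentiable at an equilibrium parameter $\theta$, then $\nabla L(\theta)$ satisfies (1), even if some gates are at kinks. For the SLP, KKT points and Clarke KKT points coincide.*

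If the gates and losses are differentiable, we may take $R=1$ and empty menus. The director and critic then have no choices, and the scout affects no utility. Deleting these three players leaves the DLG, and each $\theta$ has a unique expansion. Thus Theorem 3 contains Theorem 4 of [17].

In general, the NDLG needs all $n+1$ troupes. Take the output $\max(\theta_1,\dots,\theta_n,-\sum_i\theta_i)$ with the loss above. The stable gradients at the origin are $e_1,\dots,e_n,-\mathbf 1$, and a convex combination equal to zero must use all of them.

### 3.1 Limits of the Reduction

A single player with utility $-L$ would capture the global minimizers, so limits on reductions require some constraint on the game. We consider compactness and verifiability.

A **ReLU instance** is an NDLP with ReLU and identity gates, squared loss, rational data and fixed weights, no tied parameters, and $\Theta=[-1,1]^n$. A reduction assigns to each instance a game whose joint actions are real vectors that include $\theta$. Let $\mathrm{Eq}$ be the set of $\theta$ that occur in Nash equilibria. The reduction is **verifiable** if:

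- one can decide in polynomial time whether a rational joint action is an equilibrium; and
- every rational $\theta\in\mathrm{Eq}$ occurs in a rational equilibrium whose bit length is polynomial in that of the instance and $\theta$.

Let $\mathrm{Min}$ be the set of local minimizers. Call $\theta$ *directionally stationary* if $L'(\theta;\theta'-\theta)\ge0$ for all $\theta'\in\Theta$. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible to the existential theory of the reals. The class UP consists of the NP problems that admit unique witnesses.

**Theorem 5** *The NDLG with $R=n+1$ is verifiable on ReLU instances, and deciding whether a rational point is a KKT point is NP-complete. Furthermore:*

1. *There is a ReLU instance with three parameters for which no game with compact action sets and continuous utilities satisfies $\mathrm{Min}\subseteq\mathrm{Eq}\subseteq\{\text{KKT points}\}$.*
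2. *Deciding whether a rational point is a Clarke KKT point is $\exists\mathbb R$-hard. If a verifiable reduction always satisfies $\overline{\mathrm{Min}}\subseteq\mathrm{Eq}\subseteq\{\text{Clarke KKT points}\}$, then $\mathrm{NP}=\exists\mathbb R$.*
3. *If a verifiable reduction always satisfies $\mathrm{Min}\subseteq\mathrm{Eq}\subseteq\{\text{directionally stationary points}\}$, then $\mathrm{NP}=\mathrm{coNP}$.*
4. *If, for a verifiable reduction, projection to $\theta$ is always a bijection from the equilibria to the KKT points, then $\mathrm{NP}=\mathrm{UP}$.*

The instance in part 1 has just two trainable layers below its kinks. Theorem 1 covers the standard architecture with one.

## 4 Related Work

The protagonists, antagonist and zannis, and the use of affine minorants, come from [17]. Balduzzi [2] treats rectifier networks through gated games but, as discussed in [17, Appendix J], does not characterize all their equilibria. Vesseron et al. [23] relate networks to congestion games. Gaubert and Vlassopoulos [7] and Zimmermann et al. [25] use turn-based games to represent the output and gradients of a ReLU network with given weights. We know of no earlier exact extension of the theorem of [17] to nonsmooth gates.

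Our description of $\partial^\diamond L$ adapts ideas from nonsmooth differentiation. These include essentially active pieces [16], lexicographic derivatives [14], and gradients that are active on open cones of directions [8, 10]. Kakade and Lee [9] compute one valid subgradient by breaking ties along a random direction. Park et al. [15] use bias parameters to show that suitable backpropagation rules return a Clarke subgradient. A game requires more than one valid rule: every joint best response must give a valid subgradient, and every subgradient must be attainable.

The closest work on stationarity is by Tian and So. They characterize when the chain rule is exact for two-layer ReLU networks [21], whereas Theorem 1 holds whether or not it is exact. For piecewise affine functions, they prove that testing Clarke stationarity is NP-hard and testing local minimality is coNP-hard, and they give certificates for essentially active pieces [22]. Ye [24] studies parameterized versions. The NP- and coNP-hardness used in Theorem 5 are versions of the results of [22], and our function $\Gamma$ in Appendix D is a variant of their seesaw gadget. To our knowledge the $\exists\mathbb R$-hardness is new.

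The critic and understudy in the SLG form a comparison gadget of the kind used in [6]. Matching the moments $X^\top q$ is suggested by the Chow parameters of threshold functions [4].

## 5 Conclusion

The correspondence between Nash equilibria and KKT points extends to all convex gates once the zannis' tie-breaking is correlated and checked for stability. The resulting game has polynomial size and affine utilities. We have characterized its equilibria, but make no claim that regret matching or other dynamics converge to them. The compact game of Section 2 is a natural place to study that question.

## A Proofs for Section 2 (Shallow Case)

We begin with an observation that applies to all three games.

**Fact 6** *All protagonists play best responses if and only if $g=-\nabla_\theta U^p$ satisfies (1).*

**Proof:** Unrolling (3) writes $U^p$ as a sum of terms, each involving only the weights along one directed path. So $U^p$ is affine in each block. A protagonist therefore plays a best response exactly when (1) holds for all $\theta'$ that differ from $\theta$ only in that protagonist's block. Since $\Theta$ is a product, these conditions together are equivalent to (1). ∎

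Let $\kappa(u)$ be the vector $\frac12\mathbf 1+Xu$, clipped coordinatewise to $[0,1]$.

**Lemma 7** *Every value of $\kappa$ is attained on $[-B,B]^m$. For every $\bar q\in[0,1]^T$, some $u\in[-B,B]^m$ satisfies $X^\top\kappa(u)=X^\top\bar q$.*

**Proof:** If $q$ is a value of $\kappa$, then $\kappa^{-1}(q)$ is the nonempty polyhedron given by

$$x_t^\top u=q_t-\tfrac12\ \ (0<q_t<1),\qquad x_t^\top u\ge\tfrac12\ \ (q_t=1),\qquad x_t^\top u\le-\tfrac12\ \ (q_t=0).$$

A minimal face of this polyhedron has the form $\{u:X_Su=\beta\}$, where $X_S$ consists of some rows of $X$ and $\|\beta\|_\infty\le\frac12$. Choose a nonsingular submatrix $Y$ of $X_S$ of maximal size, and set the coordinates outside its columns to zero. Solving for the rest gives a point of the face with $\|u\|_\infty\le B$.

For the second claim, minimize $\frac12\|q-\frac12\mathbf 1\|^2$ over $q\in[0,1]^T$ subject to $X^\top q=X^\top\bar q$. This problem is feasible and has linear constraints, so the equality has a Lagrange multiplier $u$. The solution then minimizes $\frac12\|q-\frac12\mathbf 1\|^2-q^\top Xu$ over the cube, so it equals $\kappa(u)$. Now apply the first claim. ∎

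For $w\in\mathbb R^m$, let $\Pi(w)$ be the set of patterns $\pi\in\{0,1\}^T$ with two properties.

- *Consistency:* $\pi_t=1$ if $x_t^\top w>0$, and $\pi_t=0$ if $x_t^\top w<0$.
- *Realizability:* some $u$ satisfies $(2\pi_t-1)\,x_t^\top u>0$ for all $t$.

**Lemma 8** *Fix a hidden vertex with weights $w$. If its four players in a troupe all play best responses, then $q\in\operatorname{conv}\Pi(w)$. Every $\pi\in\Pi(w)$ occurs as $q$ in such a profile.*

**Proof:** Suppose $q_t<\frac12+x_t^\top u$. Then the critic plays $\lambda_t=1$, which forces $q_t=1$. Similarly, $q_t>\frac12+x_t^\top u$ forces $q_t=0$. Hence $q=\kappa(u)$.

The map $u'\mapsto X^\top(\kappa(u')-\bar q)$ is the gradient of a convex function $\Psi$, since clipping is continuous and nondecreasing. The scout's utility has coefficient vector $-\nabla\Psi(u)$. Its best response condition therefore says that $u$ minimizes $\Psi$ on the box. By Lemma 7, the box contains a global minimizer of $\Psi$. Thus $\nabla\Psi(u)=0$, that is, $X^\top q=X^\top\bar q$.

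Since the zanni plays a best response,

$$q^\top Xw=\bar q^\top Xw=\sum_t(x_t^\top w)_+.$$

So $q_t=1$ when $x_t^\top w>0$, and $q_t=0$ when $x_t^\top w<0$.

For $s\in(-\frac12,\frac12)$, let $\pi^s_t$ be the indicator of $x_t^\top u>s$. Then

$$q=\kappa(u)=\int_{-1/2}^{1/2}\pi^s\,ds.$$

Each $\pi^s$ agrees with $q$ wherever $q_t\in\{0,1\}$, so it is consistent. Each $x_t$ has first coordinate $1$, so $u-se_1$ realizes $\pi^s$ for all but finitely many $s$. This proves $q\in\operatorname{conv}\Pi(w)$.

Conversely, let $\pi\in\Pi(w)$. Scaling a realizing vector shows that $\pi$ is a value of $\kappa$, so $\pi=\kappa(u)$ for some $u$ in the box. Set $\bar q=q=\pi$ and $\lambda=\operatorname{sign}(\frac12\mathbf 1+Xu-q)$, with $\operatorname{sign}0=0$. The zanni plays a best response by consistency, and the critic by the choice of $\lambda$. The scout is indifferent. The understudy plays a best response because $\lambda_t=1$ implies $q_t=1$ and $\lambda_t=-1$ implies $q_t=0$. ∎

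**Proof (of Theorem 1):** Fix $\theta$ and put $\Pi=\prod_v\Pi(w_v)$. Let $G(q)$ be $\nabla_\theta U_j^a$ when the understudies play $q=(q_v)_v$ and the antagonist plays the tangents at the true outputs. The map $G$ is affine.

Off the hyperplanes $x_t^\top w_v=0$, the loss is continuously differentiable. Any activation pattern that occurs off these hyperplanes arbitrarily near $\theta$ lies in $\Pi$. Conversely, a pattern in $\Pi$ realized by $(u_v)_v$ occurs at $(w_v+\varepsilon u_v)_v$ for every $\varepsilon>0$. Gradients at points with pattern $\pi$ tend to $G(\pi)$ as the points tend to $\theta$. Hence

$$\partial^CL(\theta)=\operatorname{conv}G(\Pi)=G\Big(\prod_v\operatorname{conv}\Pi(w_v)\Big). \tag{6}$$

At an equilibrium, Lemma 8 shows that every troupe computes the true outputs, so each antagonist plays the tangents there. By Lemma 8 and (6), $-\nabla_\theta U^p\in\partial^CL(\theta)$. By Fact 6, $\theta$ is a Clarke KKT point.

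Conversely, let $g\in\partial^CL(\theta)$ satisfy (1). By Carathéodory's theorem, $g=\sum_{j=1}^{n+1}p_jG(\pi^j)$ for a probability vector $p$ and patterns $\pi^j\in\Pi$. Let troupe $j$ realize $\pi^j$ as in Lemma 8, with its antagonist playing tangents. Every $U^a_j$ equals $L(\theta)$, so $p$ is a best response for the director. Fact 6 completes the equilibrium. ∎

## B Stable Expansions

Fix $\theta$. The input $z_\alpha$ of a cell does not depend on the action of its owner. The owner therefore plays a best response exactly when each of its minorants touches $F_\alpha$ at $z_\alpha$. By induction along the graph, $r$ is an expansion exactly when every $z_\alpha$ is the true input in the network and

$$q_\alpha\in\partial F_\alpha(z_\alpha),\qquad d_\alpha=F_\alpha(z_\alpha)-q_\alpha^\top z_\alpha.$$

In particular, $U^a(\theta,r)=L(\theta)$ for every expansion.

Each $\partial F_\alpha(z_\alpha)$ is a nonempty polytope, so $C(r)$ is a polyhedral cone. Call an expansion *extreme* if every $q_\alpha$ is a vertex of its polytope. Let $\mathcal S$ be the finite set of stable extreme expansions, and write $\phi(h)=L'(\theta;h)$.

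**Lemma 9** *If $r$ is an expansion and $h\in C(r)$, then $\phi(h)=g(\theta,r)^\top h$. The cones $C(r)$ with $r\in\mathcal S$ cover $\mathbb R^n$.*

**Proof:** Let $\zeta_\alpha$ and $\eta_\alpha$ be the derivatives in direction $h$ of the true input and output of cell $\alpha$. Locally Lipschitz, directionally differentiable maps obey the chain rule for directional derivatives [19]. Hence $\zeta_{it}=0$ at input vertices, and elsewhere

$$\zeta_{vt}=\sum_{u:(u,v)\in E}\big[h(u,v)y_{ut}+\theta(u,v)\eta_{ut}\big],\qquad \zeta_{*t}=(\eta_{ot})_{o\in O},$$

where $h(u,v)=0$ on fixed edges. Also,

$$\eta_\alpha=\max_{q\in\partial F_\alpha(z_\alpha)}q^\top\zeta_\alpha,\qquad \phi(h)=\frac1T\sum_t\eta_{*t}.$$

Differentiating (3) shows that the vectors $W_\alpha h$ satisfy the same recursion as the $\zeta_\alpha$, with $q_\alpha^\top W_\alpha h$ in place of $\eta_\alpha$. If $h\in C(r)$, then $q_\alpha$ maximizes $q^\top W_\alpha h$ over $\partial F_\alpha(z_\alpha)$. Induction gives $\zeta_\alpha=W_\alpha h$ and $\eta_\alpha=q_\alpha^\top W_\alpha h$ for all $\alpha$. The first claim follows.

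Now take any $h$, and visit the cells in topological order. The matrix $W_\alpha$ depends only on slopes already chosen, so we can pick a vertex $q_\alpha$ maximizing $q^\top W_\alpha h$. This produces an extreme expansion with $h\in C(r)$. Thus finitely many such cones cover $\mathbb R^n$. Those with empty interior lie in finitely many hyperplanes. The union of the others is therefore dense, and it is closed, so it equals $\mathbb R^n$. ∎

It follows that the gradients $g(\theta,r)$ of stable expansions are exactly the vectors $g$ with $\phi(h)=g^\top h$ on some nonempty open set.

**Lemma 10** *$\partial^\diamond L(\theta)=\operatorname{conv}\{g(\theta,r):r\in\mathcal S\}$. This set contains $g(\theta,r)$ for every stable expansion $r$.*

**Proof:** Let $r$ be stable and let $h$ be arbitrary. A sufficiently large multiple $k$ of an interior point of $C(r)$ satisfies $k,\,k+h\in C(r)$. By Lemma 9, $\phi(k+h)-\phi(k)=g(\theta,r)^\top h$. So $g(\theta,r)$ belongs to the convex set (2).

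Conversely, take any $k$ and $h$. By Lemma 9, the segment from $k$ to $k+h$ splits into finitely many subsegments, each contained in a cone $C(r)$ with $r\in\mathcal S$. Adding the increments of $\phi$ gives

$$\phi(k+h)-\phi(k)\le\max_{r\in\mathcal S}g(\theta,r)^\top h.$$

Thus every $g\in\partial^\diamond L(\theta)$ satisfies $g^\top h\le\max_{r\in\mathcal S}g(\theta,r)^\top h$ for all $h$. By separation, $g$ lies in the stated convex hull. ∎

**Lemma 11** *An expansion $r$ is stable if and only if some $(\mu,h)\in[0,\infty)\times\mathbb R^n$ makes all the quantities (5) nonpositive.*

**Proof:** In an expansion, the coefficient of $\mu$ in (5) is zero for menu entries that touch $F_\alpha$ at $z_\alpha$. It is strictly negative for all other entries.

Suppose all the quantities are nonpositive. Then $(q_{\alpha k}-q_\alpha)^\top W_\alpha(h+e)\le0$ for every touching entry and every $e$. If $F_\alpha$ is not differentiable at $z_\alpha$, the slopes of these entries have convex hull $\partial F_\alpha(z_\alpha)$. If it is differentiable there, cell $\alpha$ imposes no condition in (4). Hence $C(r)$ contains all the points $h\pm e_i$. Being convex, it has nonempty interior.

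Suppose instead that $r$ is stable. Scale an interior point of $C(r)$ to get $h$ with $h\pm e_i\in C(r)$ for all $i$. The slope of a touching entry is a subgradient, so (5) is nonpositive for such entries. For the finitely many remaining entries, it is nonpositive once $\mu$ is large enough. ∎

## C Nash Equilibria

**Proof (of Lemma 2):** Let $\sigma$ be a checked expansion. Each $r_j$ is an expansion, so $U^p(\sigma)=-L(\theta)$. Critic $j$ maximizes a linear function over an orthant, so it has a best response only if every $\Delta^j_{\alpha ke}\le0$. By Lemma 11, $r_j$ is stable. By Lemma 10,

$$-\nabla_\theta U^p(\sigma)=\sum_jp_j\,g(\theta,r_j)\in\partial^\diamond L(\theta).$$

In the other direction, take any $r_1,\dots,r_R$ in the nonempty set $\mathcal S$, and any probability vector $p$. Give scout $j$ the pair supplied by Lemma 11, and set $\lambda^j=0$. Each critic plays a best response because its coefficients are nonpositive. Each scout's utility is identically zero. The director is indifferent because every $U^a(\theta,r_j)$ equals $L(\theta)$. So this joint action is a checked expansion.

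If $R>\dim\partial^\diamond L(\theta)$, Lemma 10 and Carathéodory's theorem show that these joint actions produce every element of $\partial^\diamond L(\theta)$. ∎

**Proof (of Theorem 3):** By Fact 6, a joint action is a Nash equilibrium exactly when it is a checked expansion and $-\nabla_\theta U^p$ satisfies (1). Lemma 2 now gives both implications between statements 1 and 2, for the stated values of $R$.

In a correlated equilibrium [1], no player gains in expectation by deviating after learning its own action. Consider a distribution giving probabilities $p_j$ to joint actions $(\theta,r_j)$, with each $r_j$ a stable expansion. The zannis and antagonist play best responses at every point of the support. The protagonists learn nothing from their own actions, and their expected utility is $-\sum_jp_jU^a(\cdot,r_j)$.

By Fact 6, the distribution is a correlated equilibrium exactly when $\sum_jp_jg(\theta,r_j)$ satisfies (1). By Lemma 10, these averages range over exactly $\partial^\diamond L(\theta)$. So statements 1 and 3 are equivalent. ∎

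**Proof (of Corollary 4):** Let $\theta$ be a local minimizer. For each $\theta'\in\Theta$, Lemmas 9 and 10 give

$$\max_{g\in\partial^\diamond L(\theta)}g^\top(\theta'-\theta)\ \ge\ \phi(\theta'-\theta)\ \ge\ 0.$$

The set $\partial^\diamond L(\theta)$ is compact and convex, and $\Theta$ is convex. The minimax theorem therefore gives a single $g$ satisfying (1), and Theorem 3 applies. If $\Theta$ is compact, a minimizer exists.

If $L$ is differentiable at $\theta$, then $\phi$ is linear, and (2) gives $\partial^\diamond L(\theta)=\{\nabla L(\theta)\}$.

For the SLP, let $\pi\in\Pi$ be realized by $(u_v)_v$. The expansion with slopes $\pi$ is stable, because its cone contains every direction whose hidden-weight components are near $(u_v)_v$. By (6) and Lemma 10, $\partial^CL(\theta)\subseteq\partial^\diamond L(\theta)$. The reverse inclusion always holds. ∎

## D Proof of Theorem 5

**Verifiability.** At a rational joint action, every value in (3) and every entry of $W_\alpha$ is a sum over directed paths of products of given rationals. These numbers have polynomial bit length, and the recursion computes them in polynomial time. The antagonist plays a best response exactly when it plays the tangents of the squared loss. Every other player maximizes an explicit affine function over an explicit polyhedron. So equilibria can be recognized in polynomial time.

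For a rational KKT point, use the equilibrium built in Appendix C. The zannis' slopes are $0$ or $1$, their intercepts are $0$, and the critics play $0$. The antagonists' tangents have polynomial bit length. Each pair $(\mu_j,h_j)$ need only satisfy the linear inequalities of Lemma 11. The probability vector $p$ need only make $\sum_jp_jg(\theta,r_j)$ satisfy (1), which on a box is a finite linear system. These systems are feasible, so they have rational solutions of polynomial bit length.

For any verifiable reduction, membership of a rational point in $\mathrm{Eq}$ is in NP. In particular, testing for KKT points is in NP. Hardness is shown under part 4.

**A gadget.** All instances below have a scalar output $c$ and loss $(1+c)^2/2$. We test the origin, which is interior to $\Theta$. A parameter can be made available as a vertex value by using it as the weight from a constant input to an identity vertex. Absolute values and maxima are computed by ReLU gates with fixed weights. Define

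$$\Gamma(s,m)=s-s_++(s-m)_+.$$

This function is positively homogeneous and nondecreasing in $s$. If $m\le0$, its slope in $s$ is at least $1$. It vanishes when $0<s<m$. Finally, $|\Gamma(s,m)-s|\le|m|$.

**Part 1.** Take parameters $(s,a,b)$ and output $\Gamma(s,ab)$. The product $ab$ is computed by two consecutive trainable edges. The loss is constant on the open set $0<s<ab$, so the origin is a limit of local minimizers. However, the output is $s+O(|ab|)$. Thus $L$ is differentiable at the origin with $\partial L/\partial s=1$, and the origin is not a KKT point.

With compact action sets and continuous utilities, the set of equilibria is compact. So $\mathrm{Eq}$ is closed, and if it contains $\mathrm{Min}$ it contains the origin.

**Part 2.** We use the $\exists\mathbb R$-completeness of *simple order type realizability* [13, 20]; see [11] for an exposition. The input is a sign $\chi_{ijk}\in\{\pm1\}$ for every triple $1\le i<j<k\le N$. The question is whether there are points $(a_i,b_i)\in\mathbb R^2$ such that

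$$\chi_{ijk}\det\begin{pmatrix}1&a_i&b_i\\1&a_j&b_j\\1&a_k&b_k\end{pmatrix}>0\quad\text{for all }i<j<k.$$

Index the triples by $t=1,\dots,T$. The left side is a bilinear form $m_t=b^\top M_ta$, where $M_t$ has entries in $\{-1,0,1\}$.

Create one training example per triple, whose inputs are the constant $1$ and the entries of $M_t$. The parameters are $(s,a,b)$, with $s$ and the $a_i$ available as vertex values. For $\xi\in\{-1,0,1\}$ and $|a_i|\le1$,

$$\xi a_i=\tfrac12\big(|\xi+a_i|-|\xi-a_i|\big).$$

So a ReLU subnetwork of polynomial size with fixed weights computes $M_ta$ on $\Theta$. An identity vertex with incoming weights $b$ then computes $m_t$. Let the output be $\Gamma(s,m_t)$. Each parameter appears on one edge only.

Suppose the order type is realizable. Scaling a realization gives arbitrarily small $(a,b)$ with every $m_t>0$. The loss is constant on the open set $0<s<\min_tm_t$. Hence the origin lies in $\overline{\mathrm{Min}}$, and $0\in\partial^CL(0)$.

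Suppose it is not realizable. Then for every $(a,b)$, some $m_t\le0$. Near the origin, $1+\Gamma(s,m_t)\ge\frac12$ for all $t$. So each example's loss is nondecreasing in $s$, and at least one has slope at least $\frac12$. Thus $\partial L/\partial s\ge1/(2T)$ at all nearby points of differentiability, and $0\notin\partial^CL(0)$.

Consequently, for any set between $\overline{\mathrm{Min}}$ and the Clarke KKT points, membership of the origin decides realizability. This proves the hardness claim. A verifiable reduction as in part 2 would place realizability in NP.

**Part 3.** We use the NP-complete problem MAX-CUT. Given a graph with edge set $A$ and an integer $k\ge1$, define

$$m(w)=\sum_{\{i,j\}\in A}|w_i-w_j|-(2k-1)\|w\|_\infty.$$

The sum is convex, so its maximum on $[-1,1]^N$ is attained at a sign vector, where $N$ is the number of vertices. That maximum is twice the size of a maximum cut. By homogeneity, $m$ is positive somewhere exactly when there is a cut of size at least $k$.

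Take the output $-m(w)$. If there is no such cut, the output is nonnegative, and the origin is a global minimizer. If there is one, its sign vector $w$ has $L'(0;w)=-m(w)<0$, so the origin is not directionally stationary. A verifiable reduction as in part 3 would thus place the complement of MAX-CUT in NP.

**Part 4.** Take the output $\Gamma(s,m(w))$. By homogeneity, this function is also $L'(0;\cdot)$. If there is a cut of size at least $k$, it vanishes on a nonempty open set, so $0\in\partial^\diamond L(0)$ by Lemmas 9 and 10. Otherwise, each of its linear pieces has slope at least $1$ in $s$, so $0\notin\partial^\diamond L(0)$. Hence testing for KKT points is NP-hard.

Under the hypothesis of part 4, a positive instance of MAX-CUT has exactly one equilibrium with $\theta=0$, and a negative instance has none. By verifiability, that equilibrium is rational, has polynomial bit length, and can be checked in polynomial time. Written in lowest terms, it is a unique witness. So MAX-CUT lies in UP, and $\mathrm{NP}=\mathrm{UP}$. ∎
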